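\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\def\Z{\mathbb{Z}}
\def\EE{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\one{\mathbf{1}}
\def\Gc{\mathcal{G}}
\def\low{\mathrm{low}}
\def\high{\mathrm{high}}
\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Threshold Equilibria under Poisson Observations: A Coupling Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider \textit{Global Games} with a Gamma prior, Poisson signals and a power-law activation cost. For a linear benefit and an increasing cost, Vasconcelos and Touri showed that a Bayesian Nash equilibrium in threshold policies exists when the gain exceeds an explicit bound. We give a short, self-contained proof of this theorem. A coupling makes an agent's payoff monotone along every sample path, and two inequalities then verify an explicitly defined common threshold. For a decreasing cost, the same argument gives a threshold equilibrium for every positive gain, provided that always activating counts as a threshold policy. An example shows that the companion theorem of Vasconcelos and Touri fails without this proviso. For both types of cost and any positive nondecreasing benefit, we also obtain a necessary and sufficient condition for an equilibrium with nonnegative thresholds.
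\end{abstract}

\section{Introduction}

Many distributed systems sense their environment by counting. A bacterium counts signaling molecules, and an optical sensor counts photons. When an action pays off only if enough agents take it, each agent must use its own count to estimate both the state of the environment and the behavior of the others. The simplest rule available is to compare the count with a threshold, and it is natural to ask whether such rules can form an equilibrium.

Vasconcelos and Touri \cite{VT25} studied this question for a Gamma prior and Poisson observations. Their main result, \cite[Theorem~1]{VT25}, states that for a linear benefit and an increasing power-law cost, a Bayesian Nash Equilibrium (BNE) in threshold policies exists when the gain is above an explicit bound. In this paper, we derive that theorem from two elementary lemmas, each with a proof of a few lines.

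\subsection{Global Games and Monotone Equilibria}

Global Games were introduced in \cite{CvD93} and are surveyed in \cite{MS03}. Poisson observations were considered in \cite{V21} for binary and improper uniform priors, and in \cite{VT25} for the Gamma prior. The proof in \cite{VT25} has three stages. First, the cost estimate and the belief about another agent's signal are computed in closed form, and their monotonicity is established by finite differences and binomial identities. Second, best responses are confined to a finite set of thresholds. Third, the resulting finite game is shown to have an exact potential, so that it has a pure equilibrium by \cite{MS96}.

A second route is the general theory of monotone equilibria \cite{Athey01,VZV07}. The closest result is due to Van Zandt and Vives \cite{VZV07}, who construct extremal equilibria by iterating best responses when beliefs are stochastically increasing in the signal. On that route, one must verify the ordering of beliefs, accommodate the unbounded cost, pass to the limit in the iteration, and check that the limiting thresholds are finite and nonnegative.

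Our proof uses no existence theorem, but its ideas have precedents. Morris and Shin \cite{MS03} view the payoff as a function of an agent's signal and the opponents' threshold, and locate equilibria where the two arguments coincide. With continuous signals, this amounts to solving an indifference equation. With counts, that equation need not have a solution, so we take the last point at which an inequality holds. This is the device in Tarski's proof of his fixed point theorem \cite{Tarski55}. Proving stochastic monotonicity by coupling is standard \cite{Lindvall92}. For Gaussian signals, \cite[Lemma~2]{VT23} proves monotonicity by writing the posterior as a translate of a fixed random variable. Our coupling replaces the translation by a sum of exponential variables.

\subsection{Contributions}

This paper contains the following results.

\begin{enumerate}
\item We prove \cite[Theorem~1]{VT25} at full strength, with an explicit threshold common to all agents (Theorem~\ref{thm:low}). The proof needs no formula for the belief distribution, no combinatorial identity, no potential function and no best-response iteration.

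\item For a linear benefit and a decreasing power-law cost, we prove existence for every positive gain when always activating is admitted as a threshold policy (Theorem~\ref{thm:high}). If that policy is excluded, as it is in \cite{VT25}, the companion result \cite[Theorem~2]{VT25} is false as stated. We give a counterexample and a corrected sufficient condition.

\item For power-law costs and any positive nondecreasing benefit, we determine exactly when a BNE with nonnegative thresholds exists. The thresholds are of the low type for increasing costs and of the high type for decreasing costs (Theorem~\ref{thm:exact}).
\end{enumerate}

\subsection{Notation}

We write $[N]\Equaldef\{1,\ldots,N\}$, and $\one(\cdot)$ for an indicator. The Poisson law with mean $m$ is $\mathcal{P}(m)$. The Gamma law $\Gc(\alpha,\beta)$ has density proportional to $x^{\alpha-1}e^{-\beta x}$ on $(0,\infty)$. If $Z\sim\Gc(\alpha,\beta)$, then
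\begin{equation}\label{eq:gamma}
\EE[e^{-sZ}]=\Big(\frac{\beta}{\beta+s}\Big)^{\alpha},\qquad
\EE[Z^p]=\frac{\Gamma(\alpha+p)}{\Gamma(\alpha)\,\beta^{p}}
\end{equation}
for $s\geq0$ and $\alpha+p>0$. If $\alpha+p\leq0$, then $\EE[Z^p]=\infty$.

\subsection{Organization}

Section~II recalls the model. Section~III describes best responses and proves the two lemmas. Section~IV proves the existence theorems. Section~V gives the exact existence condition and an example, and Section~VI concludes.

\section{System Model}

There are $N\geq2$ agents. Agent $i$ either \textit{activates} ($a_i=1$) or does not ($a_i=0$). In state $x>0$, its utility is
\begin{equation}
u_i(a_i,a_{-i},x)\Equaldef a_i\cdot\bigg(b\Big(\sum_{j\in[N]}a_j\Big)-x^p\bigg),
\end{equation}
where $p\neq0$ is real and the \textit{benefit} $b:[N]\to(0,\infty)$ is nondecreasing. The case treated in \cite{VT25} is the \textit{linear benefit} $b(\xi)=g\xi/N$, with \textit{gain} $g>0$.

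\subsection{The state and the observation signals}

Let $k,\theta,\lambda>0$. The state is $X\sim\Gc(k,\theta)$. Given $X=x$, the signals $Y_1,\ldots,Y_N$ are independent with law $\mathcal{P}(\lambda x)$. Throughout, we abbreviate
\begin{equation}
q\Equaldef\frac{\theta+\lambda}{\theta+2\lambda}.
\end{equation}

\subsection{Activation policies}

A policy is a map $\mu_i:\Z_{\geq0}\to\{0,1\}$, and agent $i$ plays $\mu_i(Y_i)$. Its expected utility is
\begin{equation}
\mathcal{J}_i(\mu_i,\mu_{-i})\Equaldef\EE\Big[u_i\big(\mu_i(Y_i),\{\mu_j(Y_j)\}_{j\neq i},X\big)\Big].
\end{equation}
This is well defined, possibly as $-\infty$, because $u_i\leq b(N)$.

\begin{definition}[Bayesian Nash Equilibrium]
A profile $\mu^\star$ is a BNE if, for every $i\in[N]$, the policy $\mu_i^\star$ maximizes $\mathcal{J}_i(\cdot,\mu^\star_{-i})$ over all policies.
\end{definition}

\begin{definition}[Threshold policies]
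The low and high policies with threshold $\tau$ are
\begin{equation}
\mu^{\low}(y)\Equaldef\one(y\leq\tau),\qquad \mu^{\high}(y)\Equaldef\one(y>\tau).
\end{equation}
\end{definition}

In \cite{VT25}, thresholds lie in $\Z_{\geq0}$. We also use $\tau=-1$, for which the low policy never activates and the high policy always does. Each theorem specifies its range of thresholds.

\section{Best Response Policies and Their Structure}

\subsection{Best-response policies}

Against $\mu_{-i}$, the payoff from activating at signal $y$ is
\begin{equation}
D_i(y)\Equaldef\EE\bigg[b\Big(1+\sum_{j\neq i}\mu_j(Y_j)\Big)-X^p\ \Big|\ Y_i=y\bigg].
\end{equation}
Conditioning on $Y_i$ gives
\begin{equation}
\mathcal{J}_i(\mu_i,\mu_{-i})=\sum_{y:\,\mu_i(y)=1}\PP(Y_i=y)\,D_i(y).
\end{equation}
Every signal has positive probability. Hence, $\mu_i$ is a best response among all policies if and only if
\begin{equation}\label{eq:BR}
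\begin{aligned}
D_i(y)&\geq0\quad\text{whenever }\mu_i(y)=1,\\
D_i(y)&\leq0\quad\text{whenever }\mu_i(y)=0.
\end{aligned}
\end{equation}

\subsection{Coupling of the Posteriors}

We realize all posteriors on one probability space. Take the following mutually independent objects: a variable $X_0\sim\Gc(k,\lambda+\theta)$, exponential variables $W_1,W_2,\ldots$ of rate $\lambda+\theta$, and Poisson counting processes $\Pi_1,\ldots,\Pi_N$ of rate $\lambda$. Define
\begin{equation}
X_y\Equaldef X_0+W_1+\cdots+W_y .
\end{equation}
The sequence $X_y$ increases to infinity almost surely.

\begin{lemma}[Coupling]\label{lem:coupling}
The conditional law of $\big(X,\{Y_j\}_{j\neq i}\big)$ given $Y_i=y$ is the law of $\big(X_y,\{\Pi_j(X_y)\}_{j\neq i}\big)$.
\end{lemma}

\begin{IEEEproof}
By Bayes' rule, the density of $X$ given $Y_i=y$ is proportional to $x^ye^{-\lambda x}\cdot x^{k-1}e^{-\theta x}$. This is the law $\Gc(k+y,\lambda+\theta)$. It is also the law of $X_y$, because shapes add in a sum of independent Gamma variables with a common rate. Given $X=x$ and $Y_i=y$, the other signals are independent $\mathcal{P}(\lambda x)$ variables. So are the $\Pi_j(X_y)$ given $X_y=x$.
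\end{IEEEproof}

In this representation, the number of opponents whose signal is at most $\tau$ is
\begin{equation}
M(y,\tau)\Equaldef\sum_{j\neq i}\one\big(\Pi_j(X_y)\leq\tau\big).
\end{equation}
The joint law of $X_y$ and $M(y,\tau)$ does not depend on $i$. Counting processes are nondecreasing, so along every sample path \textit{$M(y,\tau)$ is nonincreasing in $y$ and nondecreasing in $\tau$}. Moreover, by \eqref{eq:gamma},
\begin{equation}\label{eq:M00}
\EE[M(0,0)]=(N-1)\,\EE[e^{-\lambda X_0}]=(N-1)q^k.
\end{equation}

\subsection{Choice of the Threshold}

\begin{lemma}[Last crossing]\label{lem:crossing}
Let $\Delta(y,\tau)\in(-\infty,\infty]$, defined for integers $y\geq0$ and $\tau\geq-1$, be nonincreasing in $y$ and nondecreasing in $\tau$. Suppose that $\Delta(n,n)<0$ for all large $n$, and set
\begin{equation}\label{eq:tau}
\tau^\star\Equaldef\max\big\{n\geq0\mid\Delta(n,n)\geq0\big\},
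\end{equation}
with $\tau^\star=-1$ if the set is empty. Then $\Delta(y,\tau^\star)\geq0$ for $y\leq\tau^\star$, and $\Delta(y,\tau^\star)<0$ for $y>\tau^\star$.
\end{lemma}

\begin{IEEEproof}
If $0\leq y\leq\tau^\star$, then $\Delta(y,\tau^\star)\geq\Delta(\tau^\star,\tau^\star)\geq0$. If $y>\tau^\star$, then $\Delta(y,\tau^\star)\leq\Delta(y,y)<0$.
\end{IEEEproof}

\section{Optimality of Threshold Policies}

We can now prove the main result. It contains \cite[Theorem~1]{VT25}, where $k$ and $p$ are integers and the inequality \eqref{eq:condlow} is strict.

\begin{theorem}[Low Threshold Equilibrium]\label{thm:low}
Let $b(\xi)=g\xi/N$ and $p>0$. If
\begin{equation}\label{eq:condlow}
g\geq\frac{N}{(\lambda+\theta)^p}\cdot\frac{\Gamma(k+p)}{\Gamma(k)}\cdot\big[(N-1)q^k+1\big]^{-1},
\end{equation}
then there is a BNE in which all agents use $\mu^{\low}$ with a common threshold $\tau^\star\in\Z_{\geq0}$.
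\end{theorem}

\begin{IEEEproof}
Suppose that all opponents of agent $i$ use $\mu^{\low}$ with threshold $\tau$. By Lemma~\ref{lem:coupling}, $D_i(y)$ equals
\begin{equation}\label{eq:Dlow}
\Delta(y,\tau)\Equaldef\EE\Big[b\big(1+M(y,\tau)\big)-X_y^p\Big].
\end{equation}
The expression inside the expectation is nonincreasing in $y$ and nondecreasing in $\tau$, and hence so is $\Delta$. By monotone convergence, $\Delta(n,n)\leq b(N)-\EE[X_n^p]\to-\infty$. Thus Lemma~\ref{lem:crossing} applies. Its conclusion is the best-response condition \eqref{eq:BR} for the profile in which every agent uses $\mu^{\low}$ with threshold $\tau^\star$. That profile is therefore a BNE.

By \eqref{eq:gamma} and \eqref{eq:M00},
\begin{equation}
\Delta(0,0)=\frac{g}{N}\big[1+(N-1)q^k\big]-\frac{\Gamma(k+p)}{\Gamma(k)(\lambda+\theta)^p}.
\end{equation}
So \eqref{eq:condlow} says that $\Delta(0,0)\geq0$, which gives $\tau^\star\geq0$.
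\end{IEEEproof}

For a decreasing cost, we apply the same lemmas to $-D_i$.

\begin{theorem}[High Threshold Equilibrium]\label{thm:high}
Let $b(\xi)=g\xi/N$ and $p<0$. For every $g>0$, there is a BNE in which all agents use $\mu^{\high}$ with a common integer threshold $\tau^\star\geq-1$. One can take $\tau^\star\geq0$ if $k+p\leq0$, or if $k+p>0$ and
\begin{equation}\label{eq:condhigh}
g\leq\frac{N}{(\lambda+\theta)^p}\cdot\frac{\Gamma(k+p)}{\Gamma(k)}\cdot\big[N-(N-1)q^k\big]^{-1}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose that all opponents of agent $i$ use $\mu^{\high}$ with threshold $\tau$. By Lemma~\ref{lem:coupling}, $-D_i(y)$ equals
\begin{equation}\label{eq:Dhigh}
\Delta(y,\tau)\Equaldef\EE\Big[X_y^p-b\big(N-M(y,\tau)\big)\Big].
\end{equation}
Since $p<0$, this is again nonincreasing in $y$ and nondecreasing in $\tau$. The variables $X_n^p$ decrease to zero and are integrable once $k+n+p>0$, so $\EE[X_n^p]\to0$ by dominated convergence. Hence, $\Delta(n,n)\leq\EE[X_n^p]-b(1)<0$ for large $n$. At the threshold $\tau^\star$ of Lemma~\ref{lem:crossing}, we obtain $D_i(y)\leq0$ for $y\leq\tau^\star$ and $D_i(y)>0$ for $y>\tau^\star$. By \eqref{eq:BR}, the profile is a BNE.

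By \eqref{eq:M00},
\begin{equation}
\Delta(0,0)=\EE[X_0^p]-\frac{g}{N}\big[N-(N-1)q^k\big].
\end{equation}
By \eqref{eq:gamma}, this is $+\infty$ if $k+p\leq0$, and is nonnegative if $k+p>0$ and \eqref{eq:condhigh} holds. In both cases $\tau^\star\geq0$.
\end{IEEEproof}

\begin{remark}
For $p<0$, \cite[Theorem~2]{VT25} asserts that a BNE in high threshold policies exists whenever
\begin{equation}\label{eq:theirs}
g<\frac{(\lambda+\theta)^{-p}}{\Gamma(1-p)}\Big[1-\frac{N-1}{N}(1-p)\,q^{1-p}\Big]^{-1}.
\end{equation}
If $\tau=-1$ is allowed, Theorem~\ref{thm:high} proves this assertion without using \eqref{eq:theirs}. If thresholds must be nonnegative, the assertion is false. Take $N=2$, $p=-1$, $\lambda=\theta=1$ and $k=g=3$. The right-hand side of \eqref{eq:theirs} is $18/5$, so the hypothesis holds. However, for every $y\geq0$,
\begin{equation}
\EE[X^{-1}\mid Y_i=y]=\frac{2}{y+2}\leq1<\frac32=b(1).
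\end{equation}
Activating is thus strictly better at every signal, whatever the opponent does. A high policy with $\tau\geq0$ is inactive at $y=0$, so it is never a best response.
\end{remark}

\section{An Exact Condition for Existence}

The conditions in Section~IV test only $\Delta(0,0)$. Testing every $\Delta(n,n)$ gives a condition that is also necessary, even when the agents may use different thresholds.

\begin{theorem}[Largest Equilibrium Threshold]\label{thm:exact}
Let $b$ be positive and nondecreasing. If $p>0$, consider low policies and define $\Delta$ by \eqref{eq:Dlow}. If $p<0$, consider high policies and define $\Delta$ by \eqref{eq:Dhigh}. Then the common threshold $\tau^\star$ in \eqref{eq:tau} gives a BNE, and every BNE in such policies, with integer thresholds $\tau_j\geq-1$, satisfies $\max_j\tau_j\leq\tau^\star$. In particular, one with thresholds in $\Z_{\geq0}$ exists if and only if $\Delta(n,n)\geq0$ for some $n\geq0$.
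\end{theorem}

\begin{IEEEproof}
The first paragraphs of the proofs of Theorems~\ref{thm:low} and~\ref{thm:high} use only that $b$ is positive and nondecreasing. They show that $\tau^\star$ gives a BNE.

Now take any BNE with thresholds $\tau_j$, and let agent $i$ have the largest one, $n=\tau_i$. We may assume $n\geq0$. Then
\begin{equation}
M'\Equaldef\sum_{j\neq i}\one\big(\Pi_j(X_n)\leq\tau_j\big)\leq M(n,n).
\end{equation}
By Lemma~\ref{lem:coupling} and \eqref{eq:BR} at $y=n$, the expectation defining $\Delta(n,n)$ is nonnegative when $M(n,n)$ is replaced by $M'$. Both \eqref{eq:Dlow} and \eqref{eq:Dhigh} are nondecreasing in $M$. Therefore $\Delta(n,n)\geq0$, and so $n\leq\tau^\star$.
\end{IEEEproof}

\subsection{Numerical Example}

Consider the linear benefit with $p=1$. Integrating the Poisson probabilities against the law of $X_n$ gives
\begin{multline}\label{eq:diag}
\Delta(n,n)=\frac{g}{N}-\frac{k+n}{\lambda+\theta}\\
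+\frac{g(N-1)}{N}\sum_{\ell=0}^{n}\frac{\Gamma(k+n+\ell)}{\Gamma(k+n)\,\ell!}\,q^{k+n}(1-q)^{\ell}.
\end{multline}
The sum is a probability, so $\Delta(n,n)<0$ for $n>(\lambda+\theta)g-k$. An exact equilibrium of the $N$-agent game can thus be found by scanning a range of integers that does not depend on $N$.

For $N=g=10$, $k=5$ and $\lambda=\theta=1$, \eqref{eq:diag} gives $\Delta(0,0)=-17/54$ and $\Delta(1,1)=10/27$. Condition \eqref{eq:condlow} fails, yet Theorem~\ref{thm:exact} provides a BNE with $\tau^\star\geq1$. Hence, \eqref{eq:condlow} is not necessary.

\section{Conclusions and Future Work}

In the Gamma-Poisson model, one more count adds an independent exponential variable to the posterior state. This fact supplies the monotonicity needed for the existence theorem of \cite{VT25}. For an increasing power-law cost, the equilibrium threshold is then the largest count $n$ at which an agent is willing to activate when all the others use threshold $n$.

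Our construction selects the largest equilibrium threshold. We have not determined when the equilibrium is unique, or when $\tau^\star$ maximizes the potential function of \cite{VT25}. The construction also relies on the agents being identical, and heterogeneous or networked populations would need a further argument.

\end{document}
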